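# Client Selection in Federated Learning: A Short Convergence Analysis by Following One Client

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning, a server trains a model with a few clients at a time, and it may choose those clients according to the current model. Cho, Wang and Joshi bounded the error of federated averaging under any such strategy by a vanishing term plus a bias term, both governed by the skew of the selection. In this paper, we give a one-page proof of their theorem. We follow a single randomly chosen active client, which runs ordinary stochastic gradient descent, and we use the selection skew only at the model that the server broadcasts. The proof covers the original learning rate, every selection strategy and every number of local steps. It improves the constants, removes two terms from the bound, and avoids two steps of the original argument that do not hold in general.

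## 1 Introduction

Federated averaging (FedAvg) [1] trains a shared model on data that stays with the clients. In each round, some clients take several steps of stochastic gradient descent (SGD), and the server averages their results. The standard analysis for strongly convex objectives, developed by Stich [2] and extended to heterogeneous data by Li et al. [3], studies a virtual average of the local models. No gradient is computed at that average during a round, so much of the analysis consists of moving between it and the local models.

**Biased Client Selection.** Cho, Wang and Joshi [4] extended this analysis to selection strategies that depend on the global model. Their main result, Theorem 3.1 of [4], is the basis of their Power-of-Choice strategy. Its proof uses three lemmas and estimates seven intermediate terms $A_1,\dots,A_7$. Later work treats variants: [5] adapts the argument to weighted aggregation with full participation, and [6] gives a selection-skew bound with a different learning rate and additional powers of the number of active clients. We are not aware of an earlier simplification of the theorem itself.

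Our tools come from other lines of work. The one-step SGD inequality and the induction for a $1/t$ learning rate are classical [7, 8]. Comparing an inner iterate with the start of its cycle is the device of Nedić and Bertsekas [9] for incremental subgradient methods, and Karimireddy et al. [10] likewise measure client drift from the broadcast model. Rahimi and Kalogerias [11] apply the one-step inequality client by client, for convex losses and a fixed participation law.

**Our Contributions.** We combine these tools into a short, self-contained proof of Theorem 3.1 of [4] at full strength. We track the average of the clients' squared distances to the optimum, in place of the squared distance of their average. Aggregation can only decrease this quantity, so it suffices to analyze one SGD step of one client. We never compare two clients or separate a gradient from its noise, and the error terms fit into a single square. The same proof handles fixed learning rates and weighted averaging.

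## 2 Problem Formulation

We use the setting of [4]. There are $K$ clients with objectives $F_k:\mathbb R^n\to\mathbb R$ and data fractions $p_k>0$ that sum to one. The global objective is

$$F(w)=\sum_{k=1}^K p_kF_k(w).$$

We write $w^*$ and $w_k^*$ for the minimizers of $F$ and $F_k$, and $F^*$ and $F_k^*$ for the minimum values.

**Federated Averaging with Partial Client Participation.** Training starts from a fixed $\overline w^{(0)}$ and proceeds in rounds of $\tau$ iterations. A round begins at a multiple $s$ of $\tau$, when the server sends $\overline w^{(s)}$ to $m$ clients. They form the active set $\mathcal S^{(t)}$ for $s\le t<s+\tau$. Repeated copies of a client count as separate members. Each member starts from $w_k^{(s)}=\overline w^{(s)}$, and at iteration $t$ it takes the step

$$w_k^{(t)}\ \longmapsto\ w_k^{(t)}-\eta_t\,g_k^{(t)},\tag{1}$$

where $g_k^{(t)}$ is a stochastic gradient of $F_k$ at $w_k^{(t)}$ from a fresh mini-batch. The average of the $m$ results is denoted by $\overline w^{(t+1)}$. It is virtual inside a round, and at the end of a round it becomes the new global model. Thus $\overline w^{(t)}=\frac1m\sum_{k\in\mathcal S^{(t)}}w_k^{(t)}$ for every $t$.

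**Client Selection Strategy.** A strategy $\pi$ assigns to each model $w$ a possibly random set $\mathcal S(\pi,w)$ of $m$ clients. The round that begins at $s$ uses a fresh draw of $\mathcal S(\pi,\overline w^{(s)})$.

## 3 Convergence Analysis

This section states the hypotheses and the theorem, and then compares our argument with the original one.

### 3.1 Assumptions and Definitions

**Assumption 3.1.** Each $F_k$ is $L$-smooth: $F_k(v)\le F_k(w)+\langle\nabla F_k(w),v-w\rangle+\frac L2\|v-w\|^2$ for all $v,w$.

**Assumption 3.2.** Each $F_k$ is $\mu$-strongly convex: $F_k(v)\ge F_k(w)+\langle\nabla F_k(w),v-w\rangle+\frac\mu2\|v-w\|^2$ for all $v,w$.

**Assumption 3.3.** Given the past, including the current active set, $g_k^{(t)}$ has mean $\nabla F_k(w_k^{(t)})$ and variance at most $\sigma^2$.

**Assumption 3.4.** For every $t$, we have $\mathbb E\big[\frac1m\sum_{k\in\mathcal S^{(t)}}\|g_k^{(t)}\|^2\big]\le G^2$.

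In [4], the bound $G^2$ is imposed on each client. We need only its average over the gradients that the algorithm computes. In particular, we do not assume a gradient bound on all of $\mathbb R^n$, which would contradict strong convexity [12].

The next two definitions are due to [4].

**Definition 3.1 (Local-Global Objective Gap).** Let $\Gamma=F^*-\sum_kp_kF_k^*\ge0$.

**Definition 3.2 (Selection Skew).** Let

$$N(w,w')=\mathbb E\Big[\frac1m\sum_{k\in\mathcal S(\pi,w)}\big(F_k(w')-F_k^*\big)\Big],\qquad \rho(w,w')=\frac{N(w,w')}{F(w')-F^*+\Gamma},$$

where the expectation is over the selection, with $w$ and $w'$ fixed. Set $\overline\rho=\inf_{w,w'}\rho(w,w')$ and $\widetilde\rho=\sup_w\rho(w,w^*)$.

If the denominator vanishes, then so does $N$. We omit such points from the infimum, and we set $\widetilde\rho=\overline\rho$ when $\Gamma=0$. In all cases $\overline\rho\le\widetilde\rho$, and for every $w$ and $w'$,

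$$N(w,w')\ge\overline\rho\,\big(F(w')-F^*+\Gamma\big),\qquad N(w,w^*)\le\widetilde\rho\,\Gamma.\tag{2}$$

We take $\overline\rho>0$, since otherwise the bounds of Theorem 3.1 are vacuous.

### 3.2 Main Convergence Result

**Theorem 3.1 (Convergence with Decaying Learning Rate).** *Let Assumptions 3.1 to 3.4 hold, and let $\eta_t=\frac1{\mu(t+\gamma)}$ with $\gamma=\frac{4L}\mu$. Then for every strategy $\pi$, every $\tau\ge1$ and every $T\ge0$,*

$$\mathbb E[F(\overline w^{(T)})]-F^*\le\underbrace{\frac1{T+\gamma}\max\Big\{\frac{9L\tau^2G^2}{\mu^2\overline\rho},\ \frac{L\gamma\|\overline w^{(0)}-w^*\|^2}2\Big\}}_{\text{vanishing term}}+\underbrace{\frac{2L\Gamma}\mu\Big(\frac{\widetilde\rho}{\overline\rho}-1\Big)}_{\text{bias term}}.\tag{3}$$

*In particular, the bound of [4, Theorem 3.1] holds:*

$$\mathbb E[F(\overline w^{(T)})]-F^*\le\frac1{T+\gamma}\Big[\frac{4L(32\tau^2G^2+\sigma^2/m)}{3\mu^2\overline\rho}+\frac{8L^2\Gamma}{\mu^2}+\frac{L\gamma\|\overline w^{(0)}-w^*\|^2}2\Big]+\frac{8L\Gamma}{3\mu}\Big(\frac{\widetilde\rho}{\overline\rho}-1\Big).\tag{4}$$

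Appendices B and C contain the whole proof. Appendix A states the fixed learning rate version.

**Comparison of the Bounds.** Inequality (3) implies (4) term by term, because $9\le128/3$ and $2\le8/3$. The terms $\sigma^2/m$ and $8L^2\Gamma/\mu^2$ are not needed, and we never use the variance bound in Assumption 3.3.

**Where the Skew Is Evaluated.** Definition 3.2 concerns a point $w'$ that is fixed before the clients are drawn. In bounding $A_5$, Appendix C of [4] applies it at $w'=\overline w^{(t)}$, through the identity

$$\mathbb E\Big[\frac1m\sum_{k\in\mathcal S^{(t)}}\big(F_k(\overline w^{(t)})-F_k^*\big)\Big]=\mathbb E\Big[\rho(\overline w^{(s)},\overline w^{(t)})\big(F(\overline w^{(t)})-F^*+\Gamma\big)\Big],\qquad s=\tau\lfloor t/\tau\rfloor.$$

Inside a round, however, $\overline w^{(t)}$ depends on the clients drawn, and the identity can fail. Take two equally weighted clients with objectives $\frac12(w\pm1)^2$, exact gradients, $L=\mu=m=1$, $\tau\ge2$ and $\overline w^{(0)}=0$. Uniform selection gives $\rho\equiv1$. At $t=1$ the model has moved by $1/4$ toward the active client's minimizer. The left side is then $9/32$ and the right side is $17/32$, so the lower bound needed in [4] fails too. Along the trajectory, we use the skew only at the broadcast model, which is known before the draw.

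**Arbitrarily Long Rounds.** The discrepancy lemma of [4] uses $\eta_s\le2\eta_t$ within a round. This fails in the first round when $\tau>\gamma+1$, a case that the theorem allows. Our Lemma B.2 requires no relation between $\tau$ and $\gamma$.

## 4 Concluding Remarks

We have derived the convergence theorem of Cho, Wang and Joshi from the SGD inequality for one active client. Aggregation enters through convexity of the squared norm, selection through one use of (2) per iteration, and local training through a drift bound. A natural next question is whether an equally short argument works when only the variance of the stochastic gradients is bounded.

## A Additional Theorem

**Theorem A.1 (Convergence with Fixed Learning Rate).** *Let Assumptions 3.1 to 3.4 hold, and let $\eta_t=\eta\in(0,\frac1{4L}]$. Put $B=1+\frac{3\overline\rho}8$ and $\lambda=1-\eta\mu B$. Then for every $\pi$, $\tau$ and $T$,*

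$$\mathbb E[F(\overline w^{(T)})]-F^*\le\frac L\mu\lambda^T\big(F(\overline w^{(0)})-F^*\big)+(1-\lambda^T)\frac{L\big(9\eta\tau^2G^2+2\Gamma(\widetilde\rho-\overline\rho)\big)}{2\mu B}.$$

Theorem A.1 of [4], read in expectation, is this bound with $9\tau^2G^2$ replaced by the larger quantity $32\tau^2G^2+\sigma^2/m+6\overline\rho L\Gamma$. See Appendix D for the proof.

## B Preliminaries for Proof of Theorem 3.1 and Theorem A.1

In each round, let $k$ be a uniformly random member of the active set, drawn independently of the mini-batches and kept for the whole round. For an iteration $t$ in the round that begins at $s$, write

$$u=\overline w^{(s)},\qquad x=w_k^{(t)},\qquad R_t=\mathbb E\|x-w^*\|^2,\qquad\delta=\big(\mathbb E\|x-u\|^2\big)^{1/2}.$$

Expectations include the draw of $k$, so Assumption 3.4 reads $\mathbb E\|g_k^{(t)}\|^2\le G^2$. Unbiasedness and Jensen's inequality, at iterations $t$ and $s$, then give

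$$\mathbb E\|\nabla F_k(x)\|^2\le G^2,\qquad\mathbb E\|\nabla F_k(u)\|^2\le G^2.\tag{5}$$

**Lemma B.1 (Size of the skew).** *Every strategy satisfies $\mu\overline\rho\le L$.*

*Proof.* By strong convexity, (2) and smoothness,

$$\frac{\mu\overline\rho}2\|w-w^*\|^2\le N(w,w)\le\frac L2\max_j\|w-w_j^*\|^2.$$

Divide by $\|w\|^2$ and let $\|w\|\to\infty$. ∎

**Lemma B.2 (Drift from the broadcast model).** *With the learning rate of either theorem, $\delta\le3(\tau-1)\eta_tG$.*

*Proof.* The difference $x-u$ is a sum of $t-s\le\tau-1$ steps, so the triangle inequality in $L^2$ gives $\delta\le(t-s)\eta_sG$. Strong convexity gives $\mu\|x-u\|\le\|\nabla F_k(x)-\nabla F_k(u)\|$, so $\mu\delta\le2G$ by (5). Both learning rates satisfy $1/\eta_t\le1/\eta_s+(t-s)\mu$. Hence

$$\frac\delta{\eta_t}\le\frac\delta{\eta_s}+(t-s)\mu\delta\le3(t-s)G.\qquad∎$$

## C Proof of Theorem 3.1

**One SGD step.** We have $R_{t+1}\le\mathbb E\|x-\eta_tg_k^{(t)}-w^*\|^2$. Inside a round this is an equality by (1). At the end of a round it holds because the server averages the results and the squared norm is convex. Expanding the square, and using unbiasedness and then strong convexity, we get

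$$\begin{aligned}R_{t+1}&\le R_t-2\eta_t\,\mathbb E\langle\nabla F_k(x),x-w^*\rangle+\eta_t^2G^2\\&\le(1-\mu\eta_t)R_t-2\eta_t\,\mathbb E[F_k(x)-F_k(w^*)]+\eta_t^2G^2.\end{aligned}\tag{6}$$

**The effect of selection.** We bound the middle term by going back to the broadcast model:

$$\begin{aligned}\mathbb E[F_k(x)-F_k(w^*)]&\ge\mathbb E[F_k(u)-F_k(w^*)]-G\delta\\&\ge\overline\rho\,\mathbb E[F(u)-F^*]-(\widetilde\rho-\overline\rho)\Gamma-G\delta\\&\ge\frac{\mu\overline\rho}2\Big(\frac{R_t}2-\delta^2\Big)-(\widetilde\rho-\overline\rho)\Gamma-G\delta.\end{aligned}\tag{7}$$

The first line uses $F_k(x)\ge F_k(u)+\langle\nabla F_k(u),x-u\rangle$, Cauchy–Schwarz and (5). The second is (2), since $\mathbb E[F_k(u)-F_k(w^*)\mid u]=N(u,u)-N(u,w^*)$. The third uses $F(u)-F^*\ge\frac\mu2\|u-w^*\|^2$ and $\|x-w^*\|^2\le2\|u-w^*\|^2+2\|x-u\|^2$.

Substitute (7) into (6). Since $\eta_t\le\frac1{4L}$, Lemma B.1 gives $\mu\overline\rho\eta_t\le\frac14$. By Lemma B.2, the error terms therefore add up to

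$$\eta_t^2G^2+2\eta_tG\delta+\mu\overline\rho\eta_t\delta^2\le(\eta_tG+\delta)^2\le9\tau^2G^2\eta_t^2,$$

and we obtain

$$R_{t+1}\le\Big(1-\mu\eta_t-\frac{\mu\overline\rho\eta_t}2\Big)R_t+9\tau^2G^2\eta_t^2+2\eta_t(\widetilde\rho-\overline\rho)\Gamma.\tag{8}$$

The coefficient of $R_t$ is at least $1-\frac14-\frac18>0$.

**Induction.** We claim that $R_t\le U_t$ for all $t$, where

$$U_t=\frac1{t+\gamma}\max\Big\{\frac{18\tau^2G^2}{\mu^2\overline\rho},\ \gamma\|\overline w^{(0)}-w^*\|^2\Big\}+\frac{4\Gamma}\mu\Big(\frac{\widetilde\rho}{\overline\rho}-1\Big).$$

This holds at $t=0$. Because $\mu\eta_t=\frac1{t+\gamma}$, the last two terms of (8) sum to at most $\frac{\mu\overline\rho\eta_t}2U_t$. So $R_t\le U_t$ implies

$$R_{t+1}\le\Big(1-\frac1{t+\gamma}\Big)U_t\le\frac{t+\gamma}{t+\gamma+1}\,U_t\le U_{t+1}.$$

Finally, smoothness of $F$ and convexity of the squared norm give

$$\mathbb E[F(\overline w^{(T)})]-F^*\le\frac L2\,\mathbb E\|\overline w^{(T)}-w^*\|^2\le\frac L2R_T,\tag{9}$$

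and $\frac L2U_T$ is the right side of (3). ∎

## D Proof of Theorem A.1

The derivation of (8) used the learning rate only through Lemma B.2 and the inequality $\eta_t\le\frac1{4L}$, so (8) holds here as well. Since $B\le1+\overline\rho/2$, we have $0<\lambda<1$ and

$$R_{t+1}\le\lambda R_t+\eta\big(9\eta\tau^2G^2+2\Gamma(\widetilde\rho-\overline\rho)\big).$$

Summing the geometric series gives

$$R_T\le\lambda^TR_0+(1-\lambda^T)\frac{9\eta\tau^2G^2+2\Gamma(\widetilde\rho-\overline\rho)}{\mu B}.$$

The theorem follows from (9) and $R_0\le\frac2\mu\big(F(\overline w^{(0)})-F^*\big)$. ∎

## E Extension: Weighted Averaging

Suppose that the server averages with weights $q_k\ge0$ that are chosen together with the active set and sum to one over it. Replace $\frac1m$ by $q_k$ in $\overline w^{(t)}$, in Assumption 3.4 and in Definition 3.2. In Appendix B, draw the member $k$ with probability $q_k$. Every later line is unchanged, so Theorems 3.1 and A.1 hold for the weighted skews with the same constants. The powers of $m$ in the corresponding extension of [4, Appendix E] do not arise.
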